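\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\PPT}{\mathrm{PPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\title{\bfseries Gaussian states and universal bound entanglement:\\
approximating every PPT state by local filtering}
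\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Enough Bell pairs allow two parties to prepare any shared state. Entangled
states with positive partial transpose (PPT) yield no Bell pairs, and their
known uses rely on different states built for different tasks. We show that
this class nevertheless has units of its own. Call a state universal if local
filtering of its copies, with shared randomness and nonzero success
probability, approximates every PPT state in every dimension. We prove that
every entangled Gaussian state with a minimal PPT covariance matrix is
universal, including the four-mode state of Werner and Wolf. So is every PPT
entangled two-qutrit state of rank four, including the Tiles state.
Finite-dimensional targets in the interior of the PPT set are obtained
exactly. The proof turns one Gaussian kernel into Gram matrices of
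holomorphic differential operators, and then approximates an arbitrary PPT
matrix using operators with a lattice of weak poles. We also characterize
universality: it holds exactly when each member of an explicit one-parameter
family of two-qutrit witnesses is violated by a filter of some tensor power.
Consequently, copies of one fixed two-qutrit state stochastically implement
every finite-dimensional PPT operation to any accuracy, and activate the
distillation of every finite-dimensional state that is not PPT. We do not
estimate the number of copies or the success probability.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
\subsection{Background and motivation}
Entanglement becomes a manageable resource once its many forms can be
converted into one another. For distillable states the conversion passes
through Bell pairs. Noisy copies are turned into nearly perfect pairs, and
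teleportation then delivers whichever state is wanted. States with
\emph{positive partial transpose (PPT)} are cut off from this route, because
local operations and classical communication preserve the PPT property
\cite{HHH98}. Their entanglement is called bound.

Bound entanglement still has uses. Suitable PPT states carry secret key
\cite{HHHO05,HPHH08,PGR26}, violate Bell inequalities \cite{VB14}, have large
Schmidt number \cite{HLLM18}, and enable otherwise impossible conversions
\cite{EVWW01,Ish04}. These results use states chosen for the task, often of
growing dimension. The closest earlier approach to a common resource is the
activator of Vollbrecht and Wolf \cite{VW02}. For each $d$ they found one PPT
state of local dimension $d^2$ that makes every non-PPT state of local
dimension $d$ distillable; a version of local dimension $2d$ appears in
\cite{DBH26}. Masanes showed that every entangled state enhances some other
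state \cite{Mas06}. None of this says whether one bound entangled state can
produce the others. At the level of a single copy, even the rank-four examples
on two qutrits fall into a continuum of classes under invertible local filters
\cite{CD11,Sko11}.

Gaussian states give the question a concrete form. Mishra and Wilde
\cite{MW26} reduced Gaussian Rains entanglement to a minimization over PPT
Gaussian reference states, and showed that non-Gaussian references can do
better. They also recalled that PPT states can have secret key, without
deciding whether a Gaussian one can \cite[Section~7.1]{MW26}. Both points
concern how much of the PPT set is already present in its Gaussian part.
For separable states and for arbitrary states, the corresponding answer is
``all of it.'' Local operations and shared randomness produce every separable
state from the vacuum, and local filters approximate every state from a
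two-mode squeezed vacuum. We prove that the PPT set, too, is generated by a
single Gaussian state.

\subsection{Summary of contributions}
For a bipartite state $\rho$, let $\cC(\rho)$ be the closure, in each pair of
finite dimensions, of the operators
\begin{equation}\label{eq:outputs}
 \sum_{r}(F_r\otimes G_r)^\dagger\,\rho^{\otimes n}\,(F_r\otimes G_r).
\end{equation}
Here $n\ge1$ is arbitrary, the sum is finite, and $F_r\colon\C^a\to A^{\otimes n}$
and $G_r\colon\C^b\to B^{\otimes n}$ are linear maps. We call $\rho$
\emph{universal} if $\cC(\rho)$ contains every finite-dimensional PPT operator.

Our first contribution is the existence of small universal PPT states. We prove
\begin{equation}\label{eq:main}
 \cC(\rho)=\PPT
\end{equation}
for two classical families of bound entangled states:
\begin{itemize}
\item every entangled Gaussian state whose covariance matrix is minimal in the
matrix order among PPT covariance matrices, such as the four-mode example of
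Werner and Wolf \cite{WW01} (Theorem~\ref{thm:gaussian});
\item every PPT entangled two-qutrit state of rank four, such as the Tiles and
Pyramid states of Bennett et al.\ \cite{BDM99} (Theorem~\ref{thm:rankfour}).
\end{itemize}
In particular, all these states are approximately interconvertible by
filtering many copies. Two modes per party is the smallest possible Gaussian
example, since PPT implies separability when one party holds a single mode
\cite{WW01}. The central step is Theorem~\ref{thm:core}, which obtains the
entire PPT cone from one Gaussian kernel.

Second, we characterize all universal states. We give a family of two-qutrit
entanglement witnesses $w_t$, with $0<t<\pi/2$, such that
\begin{equation}\label{eq:intro-criterion}
 \rho\text{ is universal}\quad\Longleftrightarrow\quad
 \text{for every $t$, some $\sigma\in\cC(\rho)$ has $w_t(\sigma)<0$}
\end{equation}
(Theorem~\ref{thm:criterion}). Thus the ability to produce PPT states of
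arbitrary dimension is decided by the two-qutrit outputs alone.

Finally, we draw operational consequences. Copies of any universal state
stochastically implement every finite-dimensional PPT operation to any
accuracy. They also activate the distillation of every finite-dimensional
non-PPT state, which removes the dependence on $d$ from the activators of
\cite{VW02,DBH26}. This covers the non-PPT bound entangled states found
recently by Faisal \cite{Fai26}. Tensor powers of a universal state detect
every indecomposable witness, and its distillable key is positive. The last
fact also shows that universality is strictly stronger than entanglement,
because there are PPT entangled states with zero key \cite{OAI26,DBH26}.
All our results concern feasibility; they give no conversion rates.

\subsection{Paper organization}
Section~\ref{sec:prelim} introduces cones closed under filtering and the rules
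for manipulating Gaussian kernels inside them. Section~\ref{sec:core} shows
that one such kernel generates every PPT operator.
Section~\ref{sec:criterion} reaches that kernel from witness violations and
gives a finite test for universality. Section~\ref{sec:examples} applies the
test to the two families above. Section~\ref{sec:operational} contains the
operational consequences, and Section~\ref{sec:conclusion} lists open
questions.

\section{Filters, cones, and Gaussian kernels}\label{sec:prelim}
Our argument moves between finite matrices and Gaussian objects. We describe
the latter by formal power series, so that each statement about them is a
statement about finite matrices. Inner products are linear in their second
argument.

\subsection{Local filters and universal states}
For an operator $\sigma$ on $\C^a\otimes\C^b$, write
$\sigma_{ij,kl}\coloneqq\bra{i,j}\sigma\ket{k,l}$ and
$(\sigma^\Gamma)_{ij,kl}\coloneqq\sigma_{il,kj}$. The cone $\PPT$ is defined by
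$\sigma\succeq0$ and $\sigma^\Gamma\succeq0$. Its interior consists of the
\emph{strictly PPT} operators, for which both matrices are positive definite.

A \emph{filter} of an operator $\rho$ on $A\otimes B$ is an operator
$(F\otimes G)^\dagger\rho(F\otimes G)$ with $F\colon\C^a\to A$ and
$G\colon\C^b\to B$. Equivalently, it is a matrix with entries
$\bra{f_i\otimes g_j}\rho\ket{f_k\otimes g_l}$ for finitely many vectors
$f_i\in A$ and $g_j\in B$. A \emph{filter cone} $\cC$ is a family of closed
convex cones of positive semidefinite operators, one for each pair $(a,b)$ and
not all zero, that is closed under filters and tensor products. Tensor
products are grouped by party. This is a tensor-stable form of St{\o}rmer's
mapping cones \cite{Sto86}.

The separable operators and the PPT operators form filter cones. So does
$\cC(\rho)$, for any state $\rho$ on separable Hilbert spaces. Indeed, the
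number of copies in \eqref{eq:outputs} can always be increased by projecting
the extra copies onto a product vector of nonzero probability. Every filter
cone contains the scalar $1$ and hence all separable operators. If $\rho$ is
PPT, then $\cC(\rho)\subseteq\PPT$.

\begin{lemma}[Operational meaning]\label{lem:operational}
Let $\rho$ be universal. Every finite-dimensional strictly PPT state can be
prepared exactly, with nonzero probability, from finitely many copies of
$\rho$. The protocol uses shared randomness, one local measurement by each
party, and an announcement of success. Every PPT state on separable Hilbert
spaces can be approximated in trace norm by such outputs.
\end{lemma}
\begin{proof}
The operators \eqref{eq:outputs} form a convex set, and a finite-dimensional
convex set contains the interior of its closure. Thus a strictly PPT state has
the form \eqref{eq:outputs}. Rescale all the maps by a common constant so that
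they are contractions. The parties choose $r$ uniformly and use $F_r^\dagger$
and $G_r^\dagger$ as their successful Kraus operators. A general PPT state is
approximated by compressing to finitely many local basis vectors, adding a
small multiple of the identity, and normalizing.
\end{proof}

\subsection{Admissible kernels}
Fix a filter cone $\cC$. A \emph{kernel} is a formal power series $K$ in
$\alpha\in\C^m$, $\beta\in\C^n$, and their conjugates. For holomorphic
polynomials $h,h'$ in $(\alpha,\beta)$, set
\begin{equation}
 \inner{h}{h'}_K\coloneqq\overline{h(\partial)}\,h'(\partial)K\big|_{\alpha=\beta=0},
\end{equation}
where $\partial=(\partial_\alpha,\partial_\beta)$ denotes holomorphic
derivatives and the bar conjugates both coefficients and derivatives. We call
$K$ \emph{admissible} if the matrix $[\inner{f_ig_j}{f_kg_l}_K]$ belongs to
$\cC$ for all finite families of polynomials $f_i(\alpha)$ and $g_j(\beta)$.

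Admissibility is preserved by positive linear combinations and by
coefficientwise limits. If $\sigma\in\cC$ and $f,g$ are vector-valued
holomorphic polynomials, then
\begin{equation}\label{eq:basic-kernel}
 K(\alpha,\beta)=\bra{f(\alpha)\otimes g(\beta)}\sigma\ket{f(\alpha)\otimes g(\beta)}
\end{equation}
is admissible, since its matrices are filters of $\sigma$. Conversely,
truncating the coefficient matrix shows that every admissible kernel is a
limit of kernels \eqref{eq:basic-kernel}. It follows that admissibility is
also preserved by products, by separate complex-linear substitutions in
$\alpha$ and $\beta$, and by the operators $h(\partial)\overline{h(\partial)}$
for polynomials $h=h_A(\alpha)h_B(\beta)$.

Let $\cG$ be the set of real quadratic forms $Q$ for which $e^Q$ is
admissible. Write $v$ for the real vector of real and imaginary parts of
$(\alpha,\beta)$. A \emph{local term} is a form
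$\Rea[k_A(\alpha)+k_B(\beta)]$, with $k_A$ and $k_B$ holomorphic quadratic
forms. Part~(iii) below is a formal version of the Gaussification of Eisert et
al.\ \cite{EBSP04}.

\begin{lemma}[Rules for Gaussian kernels]\label{lem:rules}
For every filter cone, the following hold.
\begin{enumerate}
\item[(i)] For fixed $m,n$, the set $\cG$ is a closed convex cone. It is
preserved by separate complex-linear substitutions in $\alpha$ and $\beta$,
which may change $m$ and $n$.
\item[(ii)] It contains all local terms and all positive semidefinite forms.
\item[(iii)] If $K=1+Q+(\text{terms of degree at least three})$ is admissible,
then $Q\in\cG$.
\item[(iv)] Let $\Sigma,H$ be real symmetric matrices, with
$v^\top\Sigma v\in\cG$ and $v^\top Hv$ a local term. If $\norm H$ is small
enough, depending on $\Sigma$, then $v^\top\Sigma(I-H\Sigma)^{-1}v\in\cG$.
\end{enumerate}
\end{lemma}
\begin{proof}
Products, substitutions, and limits give (i). The kernel
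$|h_A(\alpha)h_B(\beta)|^2$ is admissible for all holomorphic series $h_A,h_B$.
This covers local terms, and it covers $e^{sl}$ for a real linear form $l$ and
real $s$. Averaging over a standard normal $s$ gives $e^{l^2/2}$, which proves
(ii). For (iii), the kernels $K(v/\sqrt N)^N$ converge coefficientwise to $e^Q$.

For (iv), write $\frac14\nabla^\top H\nabla=k(\partial)+\overline{k(\partial)}$
with $k=k_A+k_B$. Let $h_A,h_B$ be Taylor polynomials of $e^{k_A},e^{k_B}$, and
apply $h(\partial)\overline{h(\partial)}$ to $e^{v^\top\Sigma v}$. The results
are admissible. By Wick's formula, a derivative of order $2N$ of
$e^{v^\top\Sigma v}$ at zero has modulus at most $N!\,C^N$. Each coefficient of
the untruncated expression is therefore dominated by a series
\[
 \sum_{r,s\ge0}\frac{(r+s+d)!}{r!\,s!}\,C^{r+s+d}\,(C'\norm H)^{r+s},
\]
where $2d$ is the degree of that coefficient. For $2CC'\norm H<1$ these series
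converge for every $d$. Hence the limit
\begin{equation}
 e^{\frac14\nabla^\top H\nabla}e^{v^\top\Sigma v}
 =\det(I-H\Sigma)^{-1/2}\exp\!\left[v^\top\Sigma(I-H\Sigma)^{-1}v\right]
\end{equation}
is admissible. The displayed identity is Gaussian convolution for small
$H\succ0$, and it extends to all small symmetric $H$ by analyticity.
\end{proof}

We will work with one family of forms on $\C^2\times\C^2$. Put
$\alpha\wedge\beta\coloneqq\alpha_1\beta_2-\alpha_2\beta_1$ and, for $q\in\C$,
\begin{equation}\label{eq:Qq}
 Q_q\coloneqq|\alpha|^2+|\beta|^2+2(\Rea q)\Rea(\alpha^\dagger\beta)
 +2(\Ima q)\Rea(\alpha\wedge\beta).
\end{equation}
The map $J\beta\coloneqq(\bar\beta_2,-\bar\beta_1)$ is a real antisymmetric map
of $\C^2\cong\R^4$ with $J^2=-I$, and
\begin{equation}\label{eq:square}
 Q_q=\left|\alpha+(\Rea q)\beta+(\Ima q)J\beta\right|^2+(1-|q|^2)|\beta|^2 .
\end{equation}
Thus $Q_q\in\cG$ for every filter cone when $|q|\le1$. The form that will
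generate all PPT operators is
\begin{equation}
 Q_\star\coloneqq Q_{1+i}=|\alpha+\beta|^2+2\Rea(\alpha\wedge\beta).
\end{equation}

\section{Holomorphic differential operators and the PPT cone}\label{sec:core}
In this section we prove that $Q_\star\in\cG$ implies $\PPT\subseteq\cC$. We
first show that $Q_\star$ supplies every Gram matrix
$[\inner{T_ju_i}{T_lu_k}]$ in which Alice chooses functions $u_i$ and Bob
chooses holomorphic differential operators $T_j$. We then write a strictly PPT
target as a Gram matrix $[\inner{S_je_i}{S_le_k}]$ for commuting matrices
$S_j$. The remaining task is to imitate $\eps S_j$, for small $\eps$, by
holomorphic differential operators. The commutators $[S_l^\dagger,S_j]$
obstruct this at order $\eps^2$, and we cancel them with a lattice of simple
poles. These poles do not affect the limiting Gram matrix, because the PPT
condition lets us make the commutators vanish on the vectors $e_i$.

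Two earlier ideas suggested this route. Nelson's example shows that
derivatives on a branched surface can commute without having a joint spectral
measure \cite{Nel59}. In the calculus of variations, allowing branched or
multivalued competitors turns an ellipticity condition into an algebraic
convexity condition \cite{BI04,DLY24}. The proof below does not use those
results.

\subsection{From the Gaussian kernel to differential operators}
\begin{lemma}[Holomorphic Gram matrices]\label{lem:holomorphic}
Suppose that $Q_\star\in\cG$. Let $T_1,\ldots,T_b$ be polynomials in the
operators $z_r$ and $\partial/\partial z_r$ on $\C^N$, and let $u_1,\ldots,u_a$
be Schwartz functions on $\C^N$. Then the matrix $[\inner{T_ju_i}{T_lu_k}]$ of
$L^2$ inner products belongs to $\cC$.
\end{lemma}
\begin{proof}
First let $N=1$. Put $u_0(z)\coloneqq\pi^{-1/2}e^{-|z|^2/2}$,
$\tau\coloneqq(-2\partial,z)$, and $\tau'\coloneqq(\bar z,-2\bar\partial)$. The
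entries of $\tau$ commute with those of $\tau'$. With $\nu\coloneqq\alpha+\beta$,
the Baker--Campbell--Hausdorff formula gives
\[
 e^{\beta\cdot\tau}e^{\alpha\cdot\tau'}u_0
 =e^{\alpha\wedge\beta-\nu_1\nu_2}\,e^{\nu_1\bar z+\nu_2z}\,u_0 .
\]
Since $\norm{e^{\nu_1\bar z+\nu_2z}u_0}^2=e^{|\bar\nu_1+\nu_2|^2}$, this
function has squared norm $e^{Q_\star(\alpha,\beta)}$. Comparing Taylor
coefficients, we obtain
\[
 \inner{fg}{f'g'}_{\exp Q_\star}
 =\inner{g(\tau)f(\tau')u_0}{g'(\tau)f'(\tau')u_0},
\]
where the polynomials are evaluated in symmetric ordering. Every polynomial in
$z$ and $\partial$ has the form $g(\tau)$. Also, $f(\tau')u_0$ equals
$f(\bar z,z)u_0$ up to terms of lower degree, so these functions exhaust the
polynomial multiples of $u_0$. The latter are dense in Schwartz space, and
$\cC$ is closed. For general $N$, use the sum of $N$ copies of $Q_\star$ in
separate variables, which lies in $\cG$ by Lemma~\ref{lem:rules}(i).
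\end{proof}

\subsection{A commuting matrix model of a PPT operator}
The next lemma is a truncated moment construction. It is the only step of this
section that uses the PPT property of the target.

\begin{lemma}[Matrix model]\label{lem:model}
Let $\sigma$ be strictly PPT on $\C^a\otimes\C^b$. There are an integer $d$,
vectors $e_1,\ldots,e_a\in\C^d$, and commuting $d\times d$ matrices
$S_1,\ldots,S_b$ such that
\begin{equation}\label{eq:model}
 \inner{S_je_i}{S_le_k}=\sigma_{ij,kl},\qquad [S_l^\dagger,S_j]e_i=0 .
\end{equation}
Moreover, every product of three of the matrices $S_j$ vanishes.
\end{lemma}
\begin{proof}
Define linear functionals $L_{ik}$ on polynomials of degree at most five in
$t\in\C^b$ and $\bar t$ as follows. They vanish on monomials whose degrees in
$t$ and $\bar t$ differ, and
\[
 L_{ik}(1)\coloneqq\delta_{ik},\qquad
 L_{ik}(\bar t_jt_l)\coloneqq\sigma_{ij,kl},\qquad
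 L_{ik}(P)\coloneqq\Lambda\delta_{ik}\int P\,e^{-|t|^2}dt
\]
for $P$ of bidegree $(2,2)$. Take formal symbols $e_i$ and set
\[
 E_-\coloneqq\operatorname{span}\{\bar t_je_i\},\qquad
 E_0\coloneqq\operatorname{span}\{e_i,\ t_j\bar t_le_i\},\qquad
 E_+\coloneqq\operatorname{span}\{t_je_i\}.
\]
Give $E\coloneqq E_-\oplus E_0\oplus E_+$ the Hermitian form
$\inner{Pe_i}{P'e_k}\coloneqq L_{ik}(\bar PP')$. The three summands are
orthogonal. The form has matrix $\sigma$ on $E_+$ and $\sigma^\Gamma$ on $E_-$.
On $E_0$, its diagonal blocks are the identity and $\Lambda$ times a positive
definite matrix, while its off-diagonal blocks do not depend on $\Lambda$. For
large $\Lambda$ the form is therefore an inner product, and we identify $E$
with $\C^d$.

Define $S_j$ by $\inner{Pe_i}{S_jP'e_k}\coloneqq L_{ik}(\bar Pt_jP')$. It maps
$E_-\to E_0\to E_+\to0$. We have $S_jx=t_jx$ whenever $t_jx\in E$, and
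$S_j^\dagger x=\bar t_jx$ whenever $\bar t_jx\in E$. Hence $S_je_i=t_je_i$ and
$S_l^\dagger S_je_i=t_j\bar t_le_i=S_jS_l^\dagger e_i$, which proves
\eqref{eq:model}. The only nonzero block of $S_jS_l$ maps $E_-$ to $E_+$. There
$\inner{x'}{S_jS_lx}=\inner{\bar t_jx'}{t_lx}$ is symmetric in $j$ and $l$, so
the matrices commute.
\end{proof}

Fix such a model. Choose a set $\Xi\subset\C^b$ of $b^2$ vectors for which the
matrices $\xi\xi^\dagger$ form a basis of the Hermitian matrices. After applying
an invertible linear map, we may assume that $\sum_\xi\xi\xi^\dagger=I$. With
$\xi\cdot z\coloneqq\sum_j\xi_jz_j$, this says that
$\sum_\xi|\xi\cdot z|^2=|z|^2$. There are unique matrices $R_\xi$ with
\begin{equation}\label{eq:R}
 [S_l^\dagger,S_j]=\sum_{\xi\in\Xi}\xi_j\bar\xi_l\,R_\xi .
\end{equation}
Taking adjoints and using uniqueness shows that each $R_\xi$ is Hermitian. It
is a linear combination of the commutators, so
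\begin{equation}\label{eq:Rkills}
 R_\xi e_i=0 .
\end{equation}
In the rest of this section, $C$ denotes constants that depend only on the
model and on $\Xi$.

\subsection{A lattice of poles and a cutoff}
Let $\vartheta$ be the Weierstrass sigma function of the lattice
$\mathbb Z+i\mathbb Z$. It is entire, with simple zeros exactly at the lattice
points. Its quasi-periodicity \cite[Section~23.2]{DLMF} says that
\begin{equation}
 \delta(y)\coloneqq|\vartheta(y)|e^{-\pi|y|^2/2}
\end{equation}
is doubly periodic. Thus $\delta$ is comparable to the distance from the
lattice. Define the periodic functions
\begin{equation}\label{eq:gamma}
 \varphi\coloneqq\ln\delta^2,\qquad
 \gamma\coloneqq-\frac1\pi\frac{\partial\varphi}{\partial y}
 =\bar y-\frac{\vartheta'(y)}{\pi\vartheta(y)} .
\end{equation}
The functions $\delta$, $\delta\varphi$, and $\delta\gamma$ are bounded.

Given offsets $c=(c_\xi)\in\C^\Xi$, put $y_\xi(z)\coloneqq\xi\cdot z+c_\xi$.
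Write $\delta_\xi,\varphi_\xi,\gamma_\xi$ for the values of the preceding
functions at $y_\xi$, and set
\[
 \Theta(z)\coloneqq\prod_\xi\vartheta(y_\xi(z)),\qquad
 \Delta\coloneqq\prod_\xi\delta_\xi .
\]
For $0<\eps<1/3$, define
\begin{equation}\label{eq:k0B}
 k_0(z)\coloneqq\exp\Big(\eps\sum_l\bar z_lS_l^\dagger\Big),\qquad
 \mathsf B_j(z)\coloneqq\eps S_j+\eps^2\sum_\xi\xi_j\gamma_\xi(z)R_\xi .
\end{equation}
By Lemma~\ref{lem:model}, $k_0$ is a polynomial of degree at most two in
$\eps\bar z$, and $k_0(z+t)=k_0(z)k_0(t)$. Away from the poles,
\eqref{eq:R} makes $k_0^{-1}\mathsf B_jk_0$ holomorphic through order $\eps^2$.
The Bargmann projection \cite{Bar61} corrects the remainder.

\begin{lemma}[Meromorphic correction]\label{lem:meromorphic}
There are matrix-valued functions $\mathsf A_j$ such that $\Theta\mathsf A_j$ is
entire in $z$ and jointly continuous in $(z,c)$, and
\begin{equation}\label{eq:correction}
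 \norm{k_0\mathsf A_jk_0^{-1}-\mathsf B_j}\le\frac{C\eps^3}{\Delta}
 \qquad\text{wherever }\Theta\ne0 .
\end{equation}
\end{lemma}
\begin{proof}
Using Lebesgue measure on $\C^b$, define
\[
 \Theta(z)\mathsf A_j(z)\coloneqq\int\Theta(z')\,
 k_0(z')^{-1}\mathsf B_j(z')k_0(z')
 \exp\Big[\pi\sum_\xi\big(\xi\cdot(z-z')\big)\overline{y_\xi(z')}\Big]dz' .
\]
The product of $\Theta(z')$ and the exponential has modulus
$\Delta(z')\exp[\frac\pi2\sum_\xi|y_\xi(z)|^2-\frac\pi2|z-z'|^2]$. Since
$\Delta\mathsf B_j$ is bounded, the integral converges locally uniformly in
$(z,c)$. It is therefore continuous, and entire in $z$.

Substituting $z'=z+t$ gives
\begin{equation}\label{eq:average}
 k_0(z)\mathsf A_j(z)k_0(z)^{-1}
 =\int h(t)\,k_0(t)^{-1}\mathsf B_j(z+t)k_0(t)\,e^{-\pi|t|^2}dt ,
\end{equation}
where
\[
 h(t)\coloneqq\frac{\Theta(z+t)}{\Theta(z)}
 \exp\Big[-\pi\sum_\xi(\xi\cdot t)\overline{y_\xi(z)}\Big],\qquad
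 |h(t)|=\frac{\Delta(z+t)}{\Delta(z)}\,e^{\pi|t|^2/2}.
\]
Expand $k_0(t)^{\pm1}$ in powers of $\eps$. By \eqref{eq:R},
$\sum_l\bar t_l[S_l^\dagger,S_j]=\sum_\xi\xi_j\,\overline{\xi\cdot t}\,R_\xi$, so
\[
 k_0(t)^{-1}\mathsf B_j(z+t)k_0(t)
 =\eps S_j+\eps^2\sum_\xi\xi_j\big[\gamma_\xi(z+t)-\overline{\xi\cdot t}\big]R_\xi
 +\mathsf E(t),
\]
with $\norm{\mathsf E(t)}\le C\eps^3(1+|t|)^4/\Delta(z+t)$. By
\eqref{eq:gamma}, each bracket is meromorphic in $t$, and its poles are
cancelled by the zeros of $h$. Thus $h$ times the first two terms is entire
and integrable against $e^{-\pi|t|^2}dt$. Its integral is its value at $t=0$,
namely $\mathsf B_j(z)$. The contribution of $\mathsf E$ to \eqref{eq:average}
has norm at most $C\eps^3/\Delta(z)$.
\end{proof}

The functions $u_i$ will have to vanish near the poles. Since the poles have
real codimension two, this can be arranged with a very small gradient. Let
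$\mathbb T\coloneqq\C/(\mathbb Z+i\mathbb Z)$, and let $\E$ denote the uniform
average over $(y_\xi)\in\mathbb T^\Xi$.

\begin{lemma}[Cutoff]\label{lem:cutoff}
For $0<\eta<1$ and $0<\eps<1/3$ there is a smooth function
$\chi\colon\mathbb T^\Xi\to[0,1]$, with $\eps^2|\varphi_\xi|\le C/\eta$ on its
support, such that
\begin{equation}\label{eq:cutoff}
 \E|\nabla\chi|^2\le C(\eta\eps^2+\eps^3),\qquad
 \E\frac{\chi^2}{\Delta^2}\le\frac{C\,[\ln(1/\eps)]^{b^2}}{\eta\eps^2}.
\end{equation}
For fixed $\eta$, we have $\E\chi^2\to1$ as $\eps\to0$.
\end{lemma}
\begin{proof}
Fix a smooth $\zeta\colon\R\to[0,1]$ that equals one on $(-\infty,1]$ and zero
on $[2,\infty)$. Put
\[
 \chi\coloneqq\prod_\xi\zeta(-\eta\eps^2\varphi_\xi)
 \prod_{\xi\ne\xi'}\Big[1-\zeta\Big(\frac{\delta_\xi^2+\delta_{\xi'}^2}{\eps^3}\Big)\Big].
\]
On its support, $\delta_\xi\ge r_0\coloneqq e^{-1/(\eta\eps^2)}$ for every
$\xi$. This gives smoothness and the bound on $\varphi_\xi$. As $\eps\to0$,
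$\chi$ tends to one wherever $\Delta\ne0$.

For $0<r\le1$, the integral of $\delta^{-2}$ over $\{\delta\ge r\}\subset\mathbb T$
is at most $C(1+\ln(1/r))$. A factor of the first product has gradient at most
$C\eta\eps^2/\delta_\xi$, supported in $\{\delta_\xi\ge r_0\}$. Its mean-square
gradient is thus at most $C\eta\eps^2$. A factor of the second product has
gradient at most $C\eps^{-3/2}$, supported on a set of measure at most
$C\eps^6$. This proves the first estimate.

On the support of $\chi$, at most one index has $\delta_\xi^2<\eps^3/2$.
Integrate that variable with $r=r_0$ and the others with $r=(\eps^3/2)^{1/2}$.
Summing over the choice of index proves the second estimate.
\end{proof}

\subsection{Recovering every PPT operator}
\begin{theorem}[One Gaussian kernel generates the PPT cone]\label{thm:core}
Let $\cC$ be a filter cone for which $Q_\star\in\cG$. Then $\PPT\subseteq\cC$.
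\end{theorem}
\begin{proof}
Since $\cC$ is closed, it suffices to treat a strictly PPT operator $\sigma$.
Take its matrix model and the objects constructed above, and regard $\chi$ as a
function of $z$ through the $y_\xi(z)$. The proof has three steps. We choose a
frame adapted to the poles, build the operators $T_j$ and functions $u_i$, and
compute the limit of their Gram matrix.

\emph{The frame.} Write $\partial_j\coloneqq\partial/\partial z_j$, and set
\[
 H\coloneqq-\frac{\eps^2}{2\pi}\sum_\xi\varphi_\xi R_\xi,\qquad
 N_j\coloneqq\partial_jH=\frac{\eps^2}2\sum_\xi\xi_j\gamma_\xi R_\xi,\qquad
 k\coloneqq e^Hk_0 .
\]
The matrix $H$ is Hermitian, so $\bar\partial_jH=N_j^\dagger$. Also
$\mathsf B_j=\eps S_j+2N_j$. Write $X\approx X'$ when
$\norm{X-X'}\le C_\eta\eps^3/\Delta$ on the support of $\chi$, with a constant
that may depend on $\eta$ but not on $\eps,z,c$.

On that support, $\norm H\le C/\eta$. Hence
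$\norm{e^{sH}Xe^{-sH}-X}\le C_\eta\norm{[H,X]}$ for $0\le s\le1$ and every $X$.
Moreover,
\[
 \eps\norm H\le\frac{C\eps^3}\Delta,\qquad
 \norm{[H,N_j]}\le C\eps^4\sum_{\xi\ne\xi'}|\varphi_\xi||\gamma_{\xi'}|
 \le\frac{C\eps^4}\Delta .
\]
The terms with $\xi=\xi'$ are absent because $R_\xi$ commutes with itself. Thus
conjugation by $e^{sH}$ fixes $\eps S_j$, $N_j$, and their adjoints up to
$\approx$. Now use \eqref{eq:correction}, the identity $\partial_jk_0=0$, and
the formula $(\partial_je^H)e^{-H}=\int_0^1e^{sH}N_je^{-sH}ds$, together with
its counterpart for $\bar\partial_j$. With $M_j\coloneqq\eps S_j+N_j$, we obtain
\begin{equation}\label{eq:frame}
 k\mathsf A_jk^{-1}-(\partial_jk)k^{-1}\approx M_j,\qquad
 (\bar\partial_jk)k^{-1}\approx M_j^\dagger .
\end{equation}
By \eqref{eq:Rkills}, $M_je_i=\eps S_je_i$.

\emph{The operators and functions.} Introduce variables $w\in\C^d$. To a
matrix $X$ associate the following holomorphic differential operator, shown
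with its formal adjoint on $L^2(\C^d)$:
\[
 \ell(X)\coloneqq-(Xw)\cdot\partial_w-\tfrac12\Tr X,\qquad
 \ell(X)^\dagger=\overline{Xw}\cdot\bar\partial_w+\tfrac12\overline{\Tr X}.
\]
For $e\in\C^d$, let $\Psi_e(w)\coloneqq\pi^{-d/2}(w^\dagger e)e^{-|w|^2/2}$. The
map $e\mapsto\Psi_e$ is a linear isometry. The operator
$\ell(M)+\ell(M^\dagger)^\dagger$ is a vector field that annihilates $|w|^2$ and
sends $w^\dagger e$ to $w^\dagger Me$. Therefore
\begin{equation}\label{eq:fiber}
 \big[\ell(M)+\ell(M^\dagger)^\dagger\big]\Psi_e=\Psi_{Me}.
\end{equation}
Let $U_z$ be the unitary $(U_z\Psi)(w)\coloneqq|\det k(z)|\,\Psi(k(z)w)$.
Choose a real smooth compactly supported function $\omega$ on $\C^b$ with
$\norm\omega_2=1$ and $\norm{\nabla\omega}_2\le\eps^2$. On $\C^b\times\C^d$,
define
\begin{equation}\label{eq:Tu}
 T_j\coloneqq\partial_j+\ell(\mathsf A_j(z)),\qquad
 u_i(z,\cdot)\coloneqq\omega(z)\chi(z)\,U_z\Psi_{e_i}.
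\end{equation}

The matrix $\mathsf G_c\coloneqq[\inner{T_ju_i}{T_lu_k}]$ belongs to $\cC$. To
see this, write
\[
 T_ju_i=\big[\Theta\partial_j+(\partial_j\Theta)+\ell(\Theta\mathsf A_j)\big](u_i/\Theta).
\]
The function $u_i/\Theta$ is Schwartz, because $\omega\chi$ has compact support
in $\{\Theta\ne0\}$. The operator in brackets has coefficients that are entire
in $z$ and polynomial in $w$. Replace them by Taylor polynomials in $z$, which
converge uniformly on that compact support, and apply
Lemma~\ref{lem:holomorphic}.

\emph{The limit.} The chain rule gives $\ell(X)U_z=U_z\ell(kXk^{-1})$ and
\[
 \partial_j(U_z\Psi)
 =U_z\big[-\ell\big((\partial_jk)k^{-1}\big)
 +\ell\big((\bar\partial_jk)k^{-1}\big)^\dagger\big]\Psi .
\]
Both $\ell(X)\Psi_{e_i}$ and $\ell(X)^\dagger\Psi_{e_i}$ have norm at most
$C\norm X$. From \eqref{eq:frame} and \eqref{eq:fiber} we conclude that
\begin{equation}\label{eq:main-estimate}
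 \eps^{-1}T_ju_i=U_z\big[\omega\chi\,\Psi_{S_je_i}+r_{ij}(z)\big],\qquad
 \norm{r_{ij}(z)}\le\frac{C|\partial_j(\omega\chi)|}{\eps}
 +\frac{C_\eta\eps^2|\omega|\chi}{\Delta}.
\end{equation}
The first constant does not depend on $\eta$, because $U_z$ is unitary.

Now choose the offsets $c_\xi$ independently and uniformly in the unit square.
For each fixed $z$, the point $(y_\xi(z))$ is then uniform in $\mathbb T^\Xi$.
Lemma~\ref{lem:cutoff} gives
\[
 \E\int\norm{r_{ij}(z)}^2dz\le C(\eta+\eps)+C_\eta\eps^2[\ln(1/\eps)]^{b^2}.
\]
By \eqref{eq:model}, the main terms in \eqref{eq:main-estimate} have averaged
Gram matrix $(\E\chi^2)\sigma$. The Cauchy--Schwarz inequality therefore yields
\[
 \limsup_{\eps\to0}\norm{\eps^{-2}\E\,\mathsf G_c-\sigma}\le C\sqrt\eta .
\]
Each average $\eps^{-2}\E\,\mathsf G_c$ lies in the closed convex cone $\cC$.
Letting $\eta\to0$ proves that $\sigma\in\cC$.
\end{proof}

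\section{A witness criterion for universality}\label{sec:criterion}
Theorem~\ref{thm:core} reduces universality to producing the form $Q_\star$. A
given state need not supply this form directly. We show that it is enough to
supply weaker forms $Q_q$, each associated with an arc of the unit circle,
because overlapping arcs can be merged.

\subsection{Merging two arcs}
For a filter cone $\cC$, let $\cD\coloneqq\{q\in\C:Q_q\in\cG\}$. By
Lemma~\ref{lem:rules} and \eqref{eq:square}, this set is closed and convex, and
it contains the unit disc. For $0\le s<s'\le\pi/2$, the tangents to the unit
circle at $e^{is}$ and $e^{is'}$ meet at
\begin{equation}
 q(s,s')\coloneqq\frac{e^{i(s+s')/2}}{\cos[(s'-s)/2]}.
\end{equation}
In particular, $q(0,\pi/2)=1+i$.

\begin{lemma}[Merging]\label{lem:merge}
Let $0<t_1<t_2<t_3<t_4<\pi/2$. If $q(t_1,t_3)$ and $q(t_2,t_4)$ belong to $\cD$,
then so does $q(t_1,t_4)$.
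\end{lemma}
\begin{proof}
Give each party two vectors in $\C^2$, so that
$v=(\alpha^{(1)},\alpha^{(2)},\beta^{(1)},\beta^{(2)})\in\R^4\otimes\R^4$. For a
complex $4\times4$ matrix $\Sigma$, set
$\widehat\Sigma\coloneqq\Rea\Sigma\otimes I+\Ima\Sigma\otimes J$, with real and
imaginary parts taken entrywise. This map preserves products and sends adjoints
to transposes. Call a Hermitian $\Sigma$ \emph{available} if
$v^\top\widehat\Sigma v\in\cG$.

Let $L$ and $K$ be real matrices that are block diagonal with respect to the
parties, with $L$ invertible and $K$ antisymmetric. The form
\[
 v^\top\widehat{iK}v=2K_{12}\Rea(\alpha^{(1)}\wedge\alpha^{(2)})
 +2K_{34}\Rea(\beta^{(1)}\wedge\beta^{(2)})
\]
is a local term. If $\Sigma$ is available, Lemma~\ref{lem:rules} thus shows that
$\Sigma(I-iK\Sigma)^{-1}$ is available for small $K$, and that $\Sigma+iK$ and
$L^\top\Sigma L$ are available. On the graph $\{(x,y):y=-i\Sigma x\}$, these
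three operations act by
\[
 (x,y)\mapsto(x+Ky,y),\qquad(x,y)\mapsto(x,y+Kx),\qquad
 (x,y)\mapsto(L^{-1}x,L^\top y).
\]
Let $\mathcal O$ be the group of real matrices that act separately on
$(x_A,y_A)$ and $(x_B,y_B)$ and preserve $x^\top y$. Its Lie algebra is the
direct sum of the generators of these three families. By the inverse function
theorem, an element near the identity is a composition of three such maps,
applied in the displayed order and each near the identity. Hence every element
of $\mathcal O$ sufficiently close to the identity carries the graph of a given
available matrix to the graph of another.

For $2\times2$ unitaries $U,U'$ with $U-U'$ invertible, consider the subspace
\[
 x_A=p+p',\quad y_A=p-p',\quad x_B=-Up-U'p',\quad y_B=Up-U'p'
 \qquad(p,p'\in\C^2).
\]
The map $(p,p')\mapsto x$ is bijective, and $\Rea(x^\dagger y)=0$. The subspace
is therefore the graph of a Hermitian matrix $\Sigma(U,U')$, which depends
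continuously on $U,U'$. For scalars $U'=e^{-is}$ and $U=e^{-is'}$ with $s<s'$,
solving the same equations gives
\begin{equation}\label{eq:scalar}
 \cot\Big(\frac{s'-s}2\Big)
 \begin{pmatrix}1&q(s,s')\\[2pt]\overline{q(s,s')}&1\end{pmatrix},
\end{equation}
which corresponds to a positive multiple of $Q_{q(s,s')}$.

Let $O_\theta$ be the real rotation through angle $\theta$, and put
\[
 U'\coloneqq\diag(e^{-it_1},e^{-it_2}),\qquad
 U_\theta\coloneqq O_\theta\diag(e^{-it_3},e^{-it_4})O_\theta^\top .
\]
The numerical ranges of $U'$ and $U_\theta$ are disjoint chords of the circle,
so $U_\theta-U'$ is always invertible. By \eqref{eq:scalar} and the hypothesis,
$\Sigma(U_0,U')$ is available. The graph at $\theta+h$ is obtained from the
graph at $\theta$ by multiplying $x_A+y_A$ and $y_B-x_B$ by $O_h$, while fixing
$x_A-y_A$ and $x_B+y_B$. This transformation belongs to $\mathcal O$. The set
of angles for which $\Sigma(U_\theta,U')$ is available is thus open. It is also
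closed and nonempty, so it contains $\pi/2$. At that angle the two eigenvalues
of $U_0$ are exchanged. Setting $\alpha^{(2)}=\beta^{(2)}=0$ gives
$Q_{q(t_1,t_4)}\in\cG$.
\end{proof}

\subsection{The complete criterion}
For an operator $\sigma$ on $\C^3\otimes\C^3$, with basis labels $0,1,2$, define
\begin{equation}\label{eq:witness}
 \begin{split}
 w_t(\sigma)\coloneqq{}&\sum_{\mu=1}^2(\sigma_{\mu0,\mu0}+\sigma_{0\mu,0\mu})
 -2\cos t\,\Rea(\sigma_{10,01}+\sigma_{20,02})\\
 &-2\sin t\,\Rea(\sigma_{00,12}-\sigma_{00,21}).
 \end{split}
\end{equation}
On the unnormalized pure state $(1,\alpha)\otimes(1,\beta)$, this equals
$Q_{-e^{it}}(\alpha,\beta)\ge0$. Thus $w_t$ is nonnegative on separable
operators.

\begin{theorem}[Characterization of universality]\label{thm:criterion}
For a filter cone $\cC$, the following statements are equivalent:
\begin{enumerate}
\item[(a)] $\PPT\subseteq\cC$;
\item[(b)] for every $t\in(0,\pi/2)$, some two-qutrit operator $\sigma\in\cC$
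has $w_t(\sigma)<0$;
\item[(c)] $Q_\star\in\cG$.
\end{enumerate}
In particular, a state is universal if and only if each of these witnesses is
negative on a filter of one of its tensor powers.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:core} shows that (c) implies (a). To see that (a) implies (b),
let $\sigma_\star$ be the sum of $\ket\psi\bra\psi$ over the six vectors
\begin{equation}\label{eq:sigmastar}
 \ket{00}+\ket{12}-\ket{21},\quad\ket{01}+\ket{10},\quad\ket{02}+\ket{20},\quad
 \ket{12}+\ket{21},\quad\sqrt2\ket{11},\quad\sqrt2\ket{22}.
\end{equation}
Its partial transpose is the direct sum of
\[
 \begin{pmatrix}1&1&1\\1&2&0\\1&0&2\end{pmatrix},\qquad
 \begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad
 \begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad 2I_2 .
\]
Hence $\sigma_\star$ is PPT, and $w_t(\sigma_\star)=4(1-\cos t-\sin t)<0$.

Assume (b), and fix $t$ and a violating $\sigma$. Adding a small multiple of
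the identity, we may take $\sigma\succ0$. Form the kernel
\eqref{eq:basic-kernel} with $f=(1,\alpha)$ and $g=(1,\beta)$, and average it
over the substitutions $(\alpha,\beta)\mapsto(U\alpha,U\beta)$ with
$U\in SU(2)$. The odd terms vanish, and the quadratic part becomes
\[
 p|\alpha|^2+r|\beta|^2+2\Rea(y\,\alpha^\dagger\beta+x\,\alpha\wedge\beta),
\]
where $2p=\sum_\mu\sigma_{\mu0,\mu0}$, $2r=\sum_\mu\sigma_{0\mu,0\mu}$,
$2y=\sum_\mu\sigma_{\mu0,0\mu}$, and $2x=\sigma_{00,12}-\sigma_{00,21}$. This
form lies in $\cG$ by Lemma~\ref{lem:rules}(iii). Multiplying $\alpha$ and
$\beta$ by suitable complex scalars shows that
$q\coloneqq(|y|+i|x|)/\sqrt{pr}$ belongs to $\cD$. The inequality
$w_t(\sigma)<0$ gives
\[
 \sqrt{pr}\le\tfrac12(p+r)<|y|\cos t+|x|\sin t,
 \qquad\text{so}\qquad\Rea(e^{-it}q)>1 .
\]
A supporting line of $\cD$ at $e^{it}$ would have to be the tangent to the unit
disc, and $q$ lies beyond that tangent. Thus $e^{it}$ is an interior point of
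$\cD$.

It follows that every $t\in(0,\pi/2)$ lies in an interval $(s,s')$ with
$0<s<s'<\pi/2$ and $q(s,s')\in\cD$. For small $\tau>0$, take a minimal finite
cover of $[\tau,\pi/2-\tau]$ by such intervals. When they are ordered from left
to right, both endpoints increase strictly and consecutive intervals overlap.
Repeated use of Lemma~\ref{lem:merge} gives $q(s,s')\in\cD$ with $s<\tau$ and
$s'>\pi/2-\tau$. Letting $\tau\to0$ yields $1+i\in\cD$, which is (c).
\end{proof}

The proof already shows that the two-qutrit state $\sigma_\star/13$ is
universal. For other states, the following test verifies all the witnesses at
once. We abbreviate
$\inner{fg}{f'g'}_\rho\coloneqq\bra{f\otimes g}\rho\ket{f'\otimes g'}$.

\begin{corollary}[A six-vector test]\label{cor:test}
Let $\rho$ be a state on $A\otimes B$, with $f_0,f_1,f_2\in A$ and
$g_0,g_1,g_2\in B$. Suppose that
\begin{equation}\label{eq:equalities}
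 \inner{f_0g_1}{f_0g_1}_\rho=\inner{f_1g_0}{f_1g_0}_\rho=\inner{f_1g_0}{f_0g_1}_\rho
 =\inner{f_2g_0}{f_2g_0}_\rho=\inner{f_0g_0}{f_2g_1}_\rho
\end{equation}
and that
\begin{equation}\label{eq:kappa}
 \kappa\coloneqq\inner{f_0g_0}{f_1g_2}_\rho-\inner{f_2g_0}{f_0g_2}_\rho\ne0 .
\end{equation}
Then $\rho$ is universal.
\end{corollary}
\begin{proof}
For $t\in(0,\pi/2)$ and $\lambda\in\C$, filter $\rho$ with the vectors
$(f_0,\,f_1\cos t,\,-f_2\sin t)$ and $(g_0,\,g_1,\,\lambda g_2)$. By
\eqref{eq:equalities}, the terms of \eqref{eq:witness} that do not involve
$\lambda$ cancel. What remains is
\[
 w_t=|\lambda|^2\inner{f_0g_2}{f_0g_2}_\rho-2\cos t\sin t\,\Rea(\lambda\kappa).
\]
This is negative when $\lambda$ is a small positive multiple of $\bar\kappa$.
\end{proof}

\section{Universal Gaussian and two-qutrit states}\label{sec:examples}
We now apply Corollary~\ref{cor:test} to two families of bound entangled
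states. In both, the kernels of $\rho$ and $\rho^\Gamma$ supply the equalities
\eqref{eq:equalities}, and entanglement forces $\kappa\ne0$ for some choice of
vectors.

\subsection{Minimal PPT Gaussian states}
We use the conventions of \cite{MW26}. Alice holds $m$ modes and Bob holds $n$
modes, and the vacuum has covariance matrix $I$. With
$\Omega=\Omega_A\oplus\Omega_B$ and $\Omega_\Gamma=\Omega_A\oplus(-\Omega_B)$, a
covariance matrix $V$ is PPT when $V+i\Omega\succeq0$ and
$V+i\Omega_\Gamma\succeq0$. It is \emph{minimal} if no other PPT covariance
matrix lies below it in the matrix order. Werner and Wolf showed that every PPT
covariance matrix lies above a minimal one. They also showed that $V$ is
minimal exactly when the real parts of the vectors in the two kernels span the
phase space \cite[Proposition~3]{WW01}. In particular, a minimal $V$ satisfies
\begin{equation}\label{eq:minimal}
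 \dim\ker(V+i\Omega)+\dim\ker(V+i\Omega_\Gamma)\ge m+n .
\end{equation}

\begin{theorem}[Universal Gaussian states]\label{thm:gaussian}
Every entangled Gaussian state $\rho$ with a minimal PPT covariance matrix
satisfies $\cC(\rho)=\PPT$.
\end{theorem}
\begin{proof}
Local Gaussian unitaries remove the mean and put both marginals in Williamson
form. Local vacuum modes are tensor factors and can be discarded. The remaining
state is entangled and minimal, with $V_A+i\Omega_A\succ0$ and
$V_B+i\Omega_B\succ0$.

The expectation of $\rho$ in the unnormalized coherent vector
$e^{\alpha\cdot\hat a^\dagger+\beta\cdot\hat b^\dagger}\ket{0,0}$ is a positive
multiple of $e^{Q}$, where $Q=v^\top\Sigma v$ and
$\Sigma\coloneqq I-2(V+I)^{-1}$ \cite[Appendix~C.2]{MW26}. Rescale $\rho$ so
that this multiple is one, and write
\begin{equation}\label{eq:PRXY}
 Q=\alpha^\dagger P\alpha+\beta^\dagger R\beta
 +2\Rea(\alpha^\dagger Y\beta+\alpha^\top X\beta)+\text{local term}.
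\end{equation}
Partial transposition replaces $\beta$ by $\bar\beta$. The compressions of
$\rho$ and $\rho^\Gamma$ to the one-photon subspace are therefore
\begin{equation}\label{eq:blocks}
 \begin{pmatrix}P&Y\\Y^\dagger&R\end{pmatrix}\succeq0,\qquad
 \begin{pmatrix}P&\bar X\\X^\top&\bar R\end{pmatrix}\succeq0 .
\end{equation}

We first identify their nullities. Up to a positive factor and complex
conjugation, the first matrix is the compression of $\Sigma$ to the range of the
projector $\Pi\coloneqq(I-i\Omega)/2$. The equation $(V+i\Omega)z=0$ is
equivalent to $z=(I-\Sigma)\Pi z$. Hence $u\mapsto u-\Sigma u$ is a bijection
from the kernel of that compression onto $\ker(V+i\Omega)$. The same argument
applies to $\rho^\Gamma$. By \eqref{eq:minimal}, the nullities in
\eqref{eq:blocks} sum to at least $m+n$.

Next, $P\succ0$. Otherwise $Pf=0$ for some $f\ne0$, and positivity in
\eqref{eq:blocks} gives $Y^\dagger f=X^\top f=0$. For the corresponding kernel
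vector $u$, both $u$ and $\Sigma u$ are then supported on Alice's modes. So is
the nonzero vector $u-\Sigma u\in\ker(V+i\Omega)$, contrary to
$V_A+i\Omega_A\succ0$. Similarly, $R\succ0$.

After invertible substitutions in $\alpha$ and $\beta$, we may take $P=I_m$ and
$R=I_n$. The nullities in \eqref{eq:blocks} now count the singular values of
$Y$ and $X$ that equal one, so each is at most $\min\{m,n\}$. Consequently
$m=n$, and both $X$ and $Y$ are unitary. A unitary substitution in $\beta$ makes
$Y=I$.

Suppose that $X=X^\top$. By Takagi's factorization, a common unitary
substitution in $\alpha$ and $\beta$ makes $X=I$. Then
$Q=2|\Rea(\alpha+\beta)|^2$ plus a local term. Lemma~\ref{lem:rules}, applied to
the separable cone, shows that every local Fock truncation of $\rho$ is
separable. This contradicts the entanglement of $\rho$.

Thus $X_{\mu\nu}\ne X_{\nu\mu}$ for some $\mu,\nu$. Let $f_0,g_0$ be the vacua.
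For one-photon vectors $f,g$, described by their coordinates,
\eqref{eq:PRXY} gives $\inner{fg_0}{f_0g}_\rho=f^\dagger g$ and
$\inner{f_0g_0}{fg}_\rho=f^\top Xg$. With $e_\mu$ the coordinate vectors, take
\[
 f_1\coloneqq e_\mu,\qquad f_2\coloneqq\bar Xe_\mu,\qquad
 g_1\coloneqq e_\mu,\qquad g_2\coloneqq e_\nu .
\]
All five numbers in \eqref{eq:equalities} equal one, and
$\kappa=X_{\mu\nu}-X_{\nu\mu}\ne0$. Corollary~\ref{cor:test} applies.
\end{proof}

In the example of \cite[Eq.~(9)]{WW01}, Alice holds modes $1,2$ and Bob holds
modes $3,4$. On the quadrature pairs $(q_1,q_3)$, $(q_2,q_4)$, $(p_1,p_4)$, and
$(p_2,p_3)$, its covariance matrix is
\[
 V=\begin{pmatrix}2&1\\1&2\end{pmatrix}\oplus
 \begin{pmatrix}2&-1\\-1&2\end{pmatrix}\oplus
 \begin{pmatrix}1&-1\\-1&4\end{pmatrix}\oplus
 \begin{pmatrix}1&-1\\-1&4\end{pmatrix}.
\]
Here \eqref{eq:PRXY} has
\[
 P=\frac5{72}I,\quad R=\frac{29}{72}I,\quad
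 Y=\frac1{72}\begin{pmatrix}9&-8\\-8&-9\end{pmatrix},\quad
 X=\frac1{72}\begin{pmatrix}9&8\\8&-9\end{pmatrix}.
\]
Since $9^2+8^2=5\cdot29$, the normalized matrices are unitary, as the proof
predicts. Once $Y=I$, the matrix $X$ is the nonsymmetric rotation
$\frac1{145}\left(\begin{smallmatrix}17&-144\\144&17\end{smallmatrix}\right)$.

\subsection{Rank-four states of two qutrits}
We use the following facts from the classification of Chen and \DJ okovi\'c
\cite[Section~V]{CD11}; see also \cite{Sko11}. Let $\rho$ be a PPT entangled
state of rank four on $\C^3\otimes\C^3$. Its range contains no nonzero product
vector, and $\rho^\Gamma$ has rank four. Its kernel contains exactly six product
vectors up to scalars. These are in general position: any three of their first
factors are linearly independent, and so are any three of their second factors.

\begin{theorem}[Universal two-qutrit states]\label{thm:rankfour}
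Every PPT entangled state $\rho$ of rank four on $\C^3\otimes\C^3$ satisfies
$\cC(\rho)=\PPT$.
\end{theorem}
\begin{proof}
Write $[x]$ for the class of $x$ in the four-dimensional space
$(\C^3\otimes\C^3)/\ker\rho$, with the inner product induced by $\rho$. We
construct a holomorphic family of candidates for Corollary~\ref{cor:test}, and
then show that one of them has $\kappa\ne0$.

\emph{The family.} Let $\mathcal U\subset\C^3$ be the complement of the six
lines spanned by the second factors of the kernel product vectors. It is open
and connected. For $g_0\in\mathcal U$, the space $[\C^3\otimes g_0]$ is a
hyperplane. A nonzero functional vanishing on it defines a nonzero bilinear form
$N$ on $\C^3\times\C^3$ with $N(\cdot,g_0)=0$. If $N$ had rank one, the range of
$\rho$ would contain a product vector. Thus $N$ has rank two, and there is a
vector $f_0\ne0$, unique up to scale, with $N(f_0,\cdot)=0$. This gives a unique
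linear map $T$ satisfying
\begin{equation}\label{eq:T}
 [Tg\otimes g_0]=[f_0\otimes g]\qquad(g\in\C^3).
\end{equation}
Define
\[
 \psi\coloneqq[f_0\otimes g_0],\qquad
 \phi(g,g')\coloneqq[Tg\otimes g'-Tg'\otimes g].
\]
The map $\phi$ is alternating, and $\phi(g_0,\cdot)=0$ because $Tg_0=f_0$. All
the ranks above are constant on $\mathcal U$. Hence $f_0$, $T$, $\psi$, and
$\phi$ can locally be chosen holomorphically in $g_0$.

\emph{Explicit members.} By general position, an invertible local filter lets us
assume that $\ker\rho$ is spanned by
\[
 e_1\otimes e_1,\quad e_2\otimes e_2,\quad e_3\otimes e_3,\quad
 \mathbf1\otimes\mathbf1,\quad\lambda\otimes\mu,
\]
where $\mathbf1=(1,1,1)$ and each of $\lambda,\mu$ has distinct nonzero entries.
Normalize $\lambda_3=\mu_3=1$. Then $\lambda\ne\mu$. Otherwise the kernel would
be a hyperplane of symmetric tensors, and it would contain $x\otimes x$ for all
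$x$ on a conic.

Write $[ij]\coloneqq[e_i\otimes e_j]$. For $s\in\C$, put
$x_i\coloneqq1+s\lambda_i$, $y_i\coloneqq1+s\mu_i$,
$u\coloneqq1+s\lambda_1\mu_2$, and $u'\coloneqq1+s\lambda_2\mu_1$. Take
$f_0=(x_1,x_2,0)$ and $g_0=(y_1,y_2,0)$. For all but finitely many $s$, we have
$g_0\in\mathcal U$ and $x_1x_2y_1y_2\ne0$. The relation
$[\mathbf1\otimes\mathbf1]+s[\lambda\otimes\mu]=0$ reads
\[
 [f_0\otimes e_3]+[e_3\otimes g_0]+u[12]+u'[21]=0 .
\]
Also $[e_1\otimes g_0]=y_2[12]$, $[e_2\otimes g_0]=y_1[21]$, and
$[f_0\otimes e_2]=x_1[12]$. Thus \eqref{eq:T} holds for this $f_0$, with
\[
 Tg_0=f_0,\qquad Te_2=\frac{x_1}{y_2}e_1,\qquad
 Te_3=-e_3-\frac u{y_2}e_1-\frac{u'}{y_1}e_2 .
\]
We obtain
\begin{equation}\label{eq:explicit}
 \psi=x_1y_2[12]+x_2y_1[21],\qquad
 y_2\,\phi(e_2,e_3)=x_1[13]+y_2[32]+u[12].
\end{equation}
The second vector is nonzero. Indeed, $\lambda_2\mu_1\ne\lambda_2\mu_3$, so a
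kernel element whose $(2,1)$ and $(2,3)$ entries vanish must be diagonal.

The polynomials $x_1y_2$ and $x_2y_1$ in $s$ both have constant term one. They
are not equal, since $\lambda_1\ne\lambda_2$ and $\lambda\ne\mu$, so they are
linearly independent. The span of the vectors $\psi$ therefore contains $[12]$
and $[21]$. Permuting the three indices shows that, as $g_0$ ranges over
$\mathcal U$, the vectors $\psi$ span the entire quotient.

\emph{A member with nonzero overlap.} Suppose that
$\inner{\psi}{\phi(e_2,e_3)}=0$ at every point of $\mathcal U$. Evaluate the two
arguments at independent points of $\mathcal U$. The resulting function is
antiholomorphic in the first point and holomorphic in the second, and it
vanishes on the diagonal. It therefore vanishes on all of the connected set
$\mathcal U\times\mathcal U$; vanishing does not depend on the local choice of
scale for $f_0$. The nonzero vector in \eqref{eq:explicit} would then be
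orthogonal to the whole quotient, which is impossible.

Fix $g_0\in\mathcal U$ at which the alternating form $\inner\psi{\phi(\cdot,\cdot)}$
is nonzero. This form is nondegenerate on the two-dimensional space
$\C^3/\C g_0$.

\emph{The six vectors.} The space $\C^3\otimes\bar g_0+f_0\otimes\C^3$ has
dimension five, whereas $\rho^\Gamma$ has rank four. Thus it contains a nonzero
vector
\begin{equation}\label{eq:ptkernel}
 f_2\otimes\bar g_0-f_0\otimes\bar g_1\in\ker\rho^\Gamma .
\end{equation}
We use the identity
$\bra{f\otimes\bar g}\rho^\Gamma\ket{f'\otimes\bar g'}=\inner{fg'}{f'g}_\rho$. It
shows that $g_1\notin\C g_0$, since otherwise $\ker\rho$ would contain a nonzero
product vector with second factor $g_0$. Together with \eqref{eq:ptkernel}, it
also gives
\begin{equation}\label{eq:ptrelations}
 \inner{f_2g_0}{f_2g_0}_\rho=\inner{f_0g_1}{f_0g_1}_\rho,\qquad
 \inner{f_2g_0}{fg_0}_\rho=\inner{f_0g_0}{fg_1}_\rho\quad(f\in\C^3).
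\end{equation}
Put $f_1\coloneqq Tg_1$, and choose $g_2$ so that $g_0,g_1,g_2$ is a basis.
Equations \eqref{eq:T} and \eqref{eq:ptrelations} imply \eqref{eq:equalities}.
They also imply $\inner{f_2g_0}{f_0g_2}_\rho=\inner\psi{[Tg_2\otimes g_1]}$.
Hence $\kappa=\inner\psi{\phi(g_1,g_2)}\ne0$, and Corollary~\ref{cor:test}
applies.
\end{proof}

\section{Operational consequences}\label{sec:operational}
A universal state can replace any finite-dimensional PPT resource in a task
that tolerates a small error and a small success probability. The statements
below combine this observation with established constructions. Each applies to
the Tiles state, and the first three also apply to the Werner--Wolf state.

\subsection{PPT operations and activation}
A completely positive map $\Lambda$ from $A_0B_0$ to $A_1B_1$ is a \emph{PPT
operation} if its Choi operator is PPT across $A_0A_1:B_0B_1$.

\begin{corollary}[Implementing PPT operations]\label{cor:operations}
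Let $\rho$ be universal, let $\Lambda$ be a finite-dimensional PPT operation,
and let $\eps>0$. There is a completely positive map $\Lambda'$ within $\eps$ of
$\Lambda$ in diamond norm with the following property. For some $n$ and $p>0$,
the successful branch of a local protocol with shared randomness sends
$X\otimes\rho^{\otimes n}$ to $p\Lambda'(X)$ for every input $X$.
\end{corollary}
\begin{proof}
Define $\Lambda'$ by adding a small multiple of the identity to the Choi
operator of $\Lambda$. Its normalized Choi state is strictly PPT, so
Lemma~\ref{lem:operational} prepares it exactly. Projecting the input and the
corresponding half of the Choi state onto a maximally entangled vector in each
laboratory implements a fixed positive multiple of $\Lambda'$ \cite{CDKL01}.
\end{proof}

\begin{corollary}[One activator for all dimensions]\label{cor:activation}
Let $\rho$ be universal, and let $\tau$ be a finite-dimensional state that is
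not PPT. For some $n$, a filter of $\tau\otimes\rho^{\otimes n}$ is an entangled
two-qubit operator. In particular, $\tau\otimes\rho$ is distillable.
\end{corollary}
\begin{proof}
By \cite{EVWW01,VW02}, there is a finite-dimensional PPT state $\sigma$ such that
a filter of $\tau\otimes\sigma$ is an entangled two-qubit operator. This is an
open condition on $\sigma$, so we may take $\sigma$ of the form
\eqref{eq:outputs}. At least one summand then gives an entangled output. Every
entangled two-qubit state is distillable \cite{HHH97}.
\end{proof}

\subsection{Secret key, nonlocality, and witnesses}
\begin{corollary}[Inherited properties]\label{cor:inherited}
A universal state has positive distillable key under two-way public
communication. Its tensor powers have unbounded Schmidt number, and some
normalized filter of a tensor power violates a Bell inequality.
\end{corollary}
\begin{proof}
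There are finite-dimensional PPT states with positive Devetak--Winter key rate
\cite{DW05,HPHH08}, with Schmidt number above any given bound \cite{HLLM18}, and
with a Bell violation \cite{VB14}. Each property is open in fixed dimensions, so
each holds for a state $\sigma$ of the form \eqref{eq:outputs}. If $n$ copies of
$\rho$ yield $\sigma$ with probability $p$, then
$K_D(\rho)\ge(p/n)K_D(\sigma)$. The other two properties pass by convexity to a
single summand, and filters cannot increase the Schmidt number.
\end{proof}

For the Gaussian states of Theorem~\ref{thm:gaussian}, the Gaussian Rains
entanglement $R_G$ of \cite{MW26} is zero. Hence $R_G$ is not an upper bound on
the distillable key of Gaussian states in general. The same theorem constrains
the reference sets used in such converses: a filter cone that contains the
finite Fock truncations of the PPT Gaussian states must contain every PPT
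operator.

Our last consequence concerns witnesses. A Hermitian operator $W$ is
\emph{block positive} if it is nonnegative on product vectors. It is
\emph{decomposable} if $W=W_1+W_2^\Gamma$ with $W_1,W_2\succeq0$. The behavior of
these properties under tensor powers is studied in \cite{MH18}.

\begin{corollary}[Decomposability from one state]\label{cor:decomposable}
Let $\rho$ be a finite-dimensional universal PPT state. A Hermitian operator $W$
on $\C^a\otimes\C^b$ is decomposable if and only if $W\otimes\rho^{\otimes n}$ is
block positive for every $n\ge1$.
\end{corollary}
\begin{proof}
The tensor product of a decomposable operator and a PPT operator is
decomposable, hence block positive. Conversely, the expectation of
$W\otimes\rho^{\otimes n}$ in the product of $\sum_i\ket i\otimes f_i$ and
$\sum_j\ket j\otimes g_j$ is $\Tr[W\sigma^\top]$, where $\sigma$ is the filter of
$\rho^{\otimes n}$ defined by these vectors. By universality, $W$ is nonnegative
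on the PPT cone. The dual of that cone is the cone of decomposable operators.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
\subsection{Summary}
Under filtering, mixing, tensor products, and limits, the PPT cone has a single
generator. The Gaussian kernel $e^{Q_\star}$ produces Gram matrices of
holomorphic differential operators, and averages of these matrices approximate
every PPT operator (Theorem~\ref{thm:core}). A one-parameter family of
two-qutrit witnesses decides whether that kernel can be reached
(Theorem~\ref{thm:criterion}). It can be reached from every entangled minimal
PPT Gaussian state and from every PPT entangled two-qutrit state of rank four
(Theorems~\ref{thm:gaussian} and~\ref{thm:rankfour}). For stochastic conversion
from many copies, these states play the role within the PPT set that a Bell
pair plays among all states.

\subsection{Future directions}
All our PPT examples lie on the boundary of the PPT set. We do not know whether
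a strictly PPT state can be universal, or whether every entangled Gaussian state
is universal. By Theorem~\ref{thm:criterion}, the issue is whether filtering
many noisy copies can enlarge the set of violated witnesses $w_t$ to the whole
interval. If it cannot, that set would be an invariant separating different
classes of bound entanglement.

A second question is quantitative. Our proof uses several limits and gives no
useful bound on the number of copies or the success probability.
Lemma~\ref{lem:operational} shows that each strictly PPT target has a finite
cost in copies of a universal state. It remains to determine how this cost grows
with the dimension, and whether it stays finite at the boundary of the PPT set.
Finally, the argument treats the two parties differently, and it does not
decide whether multipartite states that are PPT across every cut have a common
generator.

\end{document}
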